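# Learning Complexity without the Union Bound in Combinatorial Pure Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to identify the best set in a combinatorial bandit with $K$ arms. At the very least, the samples must separate the best set from each competitor taken alone. Existing guarantees also pay for a union bound or a Gaussian width, which can cost a further factor of order $K$. We show that the pairwise requirement is already sufficient, up to polylogarithmic factors, for every fixed allocation and every decision space given by a network flow constraint. This includes paths and bipartite matchings. The empirical best set does not have this property. For arbitrary decision spaces with Gaussian rewards, we introduce a quantity that determines the unavoidable extra cost within a factor $O(\log K)$. We also give an adaptive fixed budget algorithm that can improve on the Gaussian width bound by a factor $\widetilde\Omega(K)$. Under uniform sampling, the same factor separates identifying the best path from certifying it.

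## 1 Introduction

In best arm identification, a learner samples unknown distributions in order to name the one with the largest mean. It either stops once it reaches a prescribed confidence [Even-Dar et al., 2006] or answers after a prescribed budget [Audibert et al., 2010]. Chen et al. [2014] considered the combinatorial version, in which the answer is a set of arms such as a path or a matching. Gabillon et al. [2016] compared each set with a well-chosen better set, its *complement*, and charged $d^2/\Delta^2$ pulls per arm to separate two sets at distance $d$ with gap $\Delta$. One such comparison needs only $d/\Delta^2$ pulls per arm. They conjectured that the square can be removed, and asked whether an asymmetric distance can be used.

Later work removed the square at the price of a term for the number of competitors. Chen et al. [2017] computed the cost $\rho^*$ of the pairwise comparisons and matched it up to $\log|\mathcal C|$, where $\mathcal C$ is the decision space. They showed that this factor is necessary for some spaces that resemble error-correcting codes. Cao and Krishnamurthy [2019] replaced it by local counts. Katz-Samuels et al. [2020] replaced it by a squared Gaussian width $\gamma^*$, which gives the best general guarantee we know of. They also proved that the empirical best set needs order $\gamma^*$ samples under any fixed allocation, and took this rule as their benchmark for non-adaptive learning. On simple path problems, all these terms restore the whole factor $d$.

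There are good reasons to expect the empirical best set to be nearly optimal. It is nearly minimax under uniform sampling when gaps grow linearly with distance [Cao and Krishnamurthy, 2019]. Maximum likelihood is also nearly minimax when each hypothesis is a single mean vector [Krishnamurthy, 2016]. For convex hypotheses, aggregated pairwise tests are known to be optimal up to the logarithm of the number of hypotheses [Goldenshluger et al., 2015], which is again $\log|\mathcal C|$. Yang and Yuan [2026] study the limits of the plug-in rule for a different criterion, local minimax regret.

In this paper, we show that for networks the extra term can be reduced to a polylogarithmic one. In Sect. 3, we introduce the *crowding* of a decision space, prove that it characterizes the price of having many competitors, and bound it for all networks. This settles both questions of Gabillon et al. for networks when the allocation is given. In Sect. 4, we give explicit algorithms for sub-Gaussian rewards, including an adaptive one. In Sect. 5, we compare them with earlier guarantees and show that, under uniform sampling, the square returns if the learner must certify its answer. Finally, in Sect. 6, we give a polynomial-time rule for paths.

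## 2 Problem Formulation

There is a set $\mathcal K$ of $K\ge2$ arms. Pulls are independent, and a pull of arm $i$ returns a 1-sub-Gaussian reward with unknown mean $\mu_i\in\mathbb R$. This covers rewards in $[0,1]$. By *Gaussian rewards* we mean the laws $\mathcal N(\mu_i,1)$.

The decision space $\mathcal C\subseteq2^{\mathcal K}$ has at least two sets, which we identify with their indicator vectors. We write
$$\Delta_{U,V}=\langle\mu,U-V\rangle,\qquad \overline d_{U,V}=|U\oplus V|,\qquad d_{U,V}=|U\setminus V|,$$
where $\oplus$ is the symmetric difference. The best set $U^*=\arg\max_{U\in\mathcal C}\langle\mu,U\rangle$ is assumed to be unique. Logarithms are natural unless a base is shown, and $C_0,C_1,\dots$ are absolute constants.

**Definition 1.** *Consider a directed multigraph with at most $N$ arcs and an integer $b(v)$ at each vertex. Of these arcs, $K$ are the arms and the others are **silent**. A **flow** is a set of arcs whose out-degree minus in-degree equals $b(v)$ at every vertex $v$. The decision space $\{X\cap\mathcal K: X\text{ is a flow}\}$ is called a **network** of size $N$.*

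With $N=O(K)$, networks include source–sink paths and systems of disjoint paths in acyclic graphs, planning trees, bipartite matchings and $b$-matchings, top-$k$ selection, and the multi-bandit problem. Fixing the membership of some arms gives another network: delete those arcs and adjust $b$.

An **allocation** $\tau$ prescribes $\tau_i\ge1$ pulls of each arm $i$. We write
$$\sigma^2_{U,V}=\sum_{i\in U\oplus V}\frac1{\tau_i},\qquad \|\nu\|_\tau^2=\sum_i\tau_i\nu_i^2 .$$
The empirical gap $\widehat\Delta_{U,V}$ is then $\sigma_{U,V}$-sub-Gaussian.

In the **given allocation** setting, the learner receives the samples prescribed by $\tau$ and returns a set $\widehat U$. Its rule may depend on $\mathcal C$ and $\tau$, but not on $\mu$. This covers uniform sampling, designed experiments, and offline data. In the **fixed budget** setting, the learner chooses its $n$ pulls adaptively. In the **fixed confidence** setting, it must also decide when to stop, and its error probability must be small on every instance.

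## 3 Definition of Learning Complexity

We start from what a single comparison requires.

**Definition 2.** *The **margin** of $\mu$ under $\tau$ is*
$$m_\tau(\mu)=\min_{U\ne U^*}\frac{\Delta_{U^*,U}}{\sigma_{U^*,U}}.$$

For every $m'>m_\tau(\mu)$, some instance within $\|\cdot\|_\tau$-distance $m'$ of $\mu$ has a different best set. With Gaussian rewards, every rule errs with probability at least $\mathbb P[\mathcal N(0,1)>m'/2]$ on one of the two instances. A large margin is therefore necessary. The complexity $\rho^*$ of Chen et al. [2017] is the infimum of $\sum_i\tau_i$ over real allocations with margin at least one.

We recall the complexity of Gabillon et al. [2016]. Let $H_{U,V}=\overline d_{U,V}^{\,2}/\Delta_{U,V}^2$. The complement $\mathsf C_U$ of $U\neq U^*$ minimizes $H_{U,V}$ over the sets $V$ that are strictly better than $U$. The complexity of an arm is
$$H_i=\max_{U:\,i\in U\oplus\mathsf C_U}H_{U,\mathsf C_U}=\max_{U:\,i\in U\oplus U^*}H_{U,\mathsf C_U},\tag{1}$$
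where the second equality is their Lemma 3. The global complexity is $H=\sum_iH_i$. We now drop the square and use the asymmetric distance.

**Definition 3.** *The **linear complexity** of arm $i$ is*
$$L_i=\max\Big\{\max_{U:\,i\in U\setminus\mathsf C_U}\frac{d_{U,\mathsf C_U}}{\Delta^2_{\mathsf C_U,U}},\ \max_{U:\,i\in\mathsf C_U\setminus U}\frac{d_{\mathsf C_U,U}}{\Delta^2_{\mathsf C_U,U}}\Big\},$$
*where an empty maximum is zero. We also set $L=\max_{U\ne U^*}\overline d_{U,U^*}/\Delta^2_{U^*,U}$.*

Clearly $L_i\le H_i$. Pulling every arm $t$ times gives squared margin $t/L$.

**Lemma 1.** *If $\tau_i\ge2s^2L_i$ for all $i$, then $m_\tau(\mu)\ge s$.*

The proof is in App. A. It remains to decide how large the margin must be when all competitors are present at once. A union bound asks for $m_\tau^2\gtrsim\log|\mathcal C|$. We count fewer sets: only those that could themselves win with a margin.

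**Definition 4.** *The **core** of $U\in\mathcal C$ is the convex set*
$$M_U=\{\nu\in\mathbb R^K:\ \langle\nu,U-V\rangle\ge\sigma_{U,V}\ \text{ for all }V\in\mathcal C\}.$$
*The **crowding** of $(\mathcal C,\tau)$ is*
$$\kappa=\sup_{y\in\mathbb R^K,\ R\ge1}\ \frac1{R^2}\log\Big|\big\{U\in\mathcal C:\ \|\nu-y\|_\tau\le R\text{ for some }\nu\in M_U\big\}\Big|.$$

Note that $m_\tau(\mu)\ge s$ exactly when $\mu\in sM_{U^*}$. If $U\ne V$, $\nu\in M_U$ and $\nu'\in M_V$, then
$$\langle\nu-\nu',U-V\rangle\ge2\sigma_{U,V},\qquad\text{and hence}\qquad\|\nu-\nu'\|_\tau\ge2.\tag{2}$$
We have $0<\kappa\le\log|\mathcal C|$, and multiplying $\tau$ by a constant does not change $\kappa$.

**Theorem 1.** *Consider any decision space, any allocation, and Gaussian rewards.*

*(a) There is a rule that satisfies, for all $\mu$ simultaneously,*
$$\mathbb P\big[\widehat U\ne U^*\big]\le12\,K^{2\kappa+1}\exp\big(-m_\tau(\mu)^2/16\big).$$

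*(b) If $\kappa\ge6$, every rule errs with probability at least $1/2$ on some instance with $m_\tau(\mu)^2\ge\kappa/4$.*

Thus the squared margin needed for identification is $1+\kappa$, up to a factor $O(\log K)$. The proof is in App. B. It follows the posterior as the data arrive. By convexity, the posterior mean of $\mu$ given $U^*=U$ stays in the scaled core of $U$. If few cores meet any small ball, most of these conditional means are far from the overall posterior mean, and the posterior must concentrate quickly.

Our main result is that networks are never crowded. Part (b) below has a weaker hypothesis and is the form that our algorithms use.

**Theorem 2.** *Let $\mathcal C$ be a network of size $N$ and let $\tau$ be any allocation.*

*(a) The crowding satisfies $\kappa\le C_0\log^3N$.*

*(b) Let $\Gamma=C_0\log^3N\cdot\log(N\tau_{\max}/\tau_{\min})$. Suppose that $\mathcal F\subseteq\mathcal C$, $R>0$, and vectors $\nu_U\in M_U$ satisfy*
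$$\langle\nu_U-\nu_V,U-V\rangle\le2R\,\sigma_{U,V}\qquad\text{for all }U,V\in\mathcal F .$$
*Then $|\mathcal F|\le\exp(\Gamma R^2)$.*

The full proof is in App. C, and we give the idea here. Draw a set at random from the family and describe its flow a few arcs at a time. The difference between this flow and the mean flow is a circulation in the residual graph. If the undetermined arcs formed an expander, the circulation could be cut into many pieces, each of which closes cheaply into a cycle. Every cycle must pay its own margin, and the total would be too large for vectors $\nu_U$ that lie close together. So there is always a sparse cut. Revealing its arcs costs little entropy and splits the problem.

The statement is in the spirit of the bounds on the number of near-minimum cuts [Karger and Stein, 1996] and near-minimum cycles [Fenner et al., 2016]. Here, however, each counted set comes with its own weight vector.

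**Corollary 1.** *For every network and every allocation, with Gaussian rewards, one rule satisfies*
$$\mathbb P\big[\widehat U\ne U^*\big]\le\exp\big(C_1\log^4N-m_\tau(\mu)^2/16\big)\qquad\text{for all }\mu.$$
*In particular, its error is at most $\delta$ whenever $\tau_i\ge32L_i\,(C_1\log^4N+\log(1/\delta))$ for all $i$. Under the best allocation for $\mu$, a total of $O\big(\rho^*(\log^4N+\log(1/\delta))+K\big)$ pulls suffices.*

This follows directly from Theorems 1(a) and 2(a) and Lemma 1.

## 4 Learning Algorithms

The rule of Theorem 1 comes from a minimax argument and uses Gaussian noise. In this section, we give explicit algorithms for networks with sub-Gaussian rewards.

### 4.1 Given Allocation

Figure 1 shows the algorithm. Standard elimination discards a set once another set is shown to be better. Here a set is discarded once the data show that it cannot win with margin $s$. In particular, a group of nearly tied sets can be discarded as a whole, without determining which is best or how the group compares with $U^*$. The many competitors that mislead the empirical best set are removed in this way.

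> **Parameters:** network $\mathcal C$, allocation $\tau$, confidence $\delta\le1/2$.
>
> Set $J=\lceil\log_2K\rceil+1$, $\ \lambda=\log(J/\delta)$, $\ s^2=4\Gamma+8\lambda$, and $\mathcal F_1=\mathcal C$.
>
> **for** $j=1,\dots,J$ **do**
> 1. Draw a fresh batch of $\tau_i$ samples of each arm $i$, with empirical gaps $\widehat\Delta_{U,V}(j)$.
> 2. Set $\beta_j=\sqrt{2(\log|\mathcal F_j|+\lambda)}$.
> 3. Let $\mathcal F_{j+1}$ consist of the sets $U\in\mathcal F_j$ for which some $\nu\in sM_U$ satisfies $\langle\nu,U-V\rangle\le\widehat\Delta_{U,V}(j)+\beta_j\sigma_{U,V}$ for all $V\in\mathcal F_j$.
>
> **Return** a set in $\mathcal F_{J+1}$. If a list becomes empty, return any set.

*Figure 1: The algorithm for a given allocation.*

**Theorem 3.** *The algorithm in Figure 1 pulls arm $i$ at most $J\tau_i$ times. It returns $U^*$ with probability at least $1-\delta$ whenever*
$$m_\tau(\mu)^2\ge4\Gamma+8\log(J/\delta).$$

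The proof is in App. D. The survivors of a phase satisfy the hypothesis of Theorem 2(b), so the logarithm of the list size roughly halves in each phase. For uniform sampling, the theorem shows that
$$O\big(\lceil L\rceil\,(\log^5N+\log K\,\log(1/\delta))\big)$$
pulls per arm suffice. Up to logarithms, this is the cost of the single hardest comparison.

### 4.2 Fixed Budget

The algorithm in Figure 2 chooses its own allocation. It spends half of the budget on settling easy arms with a confidence box, as in Huang et al. [2018]. It then applies Figure 1 to the arms that remain.

> **Parameters:** network $\mathcal C$, budget $n$, confidence $\delta\le1/2$.
>
> Set $\mathcal A=\mathcal K$ and $\Theta=\mathbb R^K$.
>
> **for** $t=1,2,\dots$, while $\mathcal A\neq\varnothing$ and the round keeps the total within $n/2$ pulls, **do**
> 1. Pull each arm in $\mathcal A$ once, and set $r_t=\sqrt{2\log(4Kn/\delta)/t}$.
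> 2. Intersect $\Theta$ with $\{\nu:|\nu_i-\widehat\mu_i|\le r_t\text{ for all }i\in\mathcal A\}$, where $\widehat\mu_i$ is the current empirical mean.
> 3. If all maximizers over $\mathcal C$ of all $\nu\in\Theta$ agree on an arm, fix its membership accordingly and remove it from $\mathcal A$.
>
> If $\mathcal A=\varnothing$, **return** the set that has been fixed. Otherwise **return** the output of Figure 1 on the remaining network, with confidence $\delta/2$ and $\tau_i=\lfloor n/(2J|\mathcal A|)\rfloor$. Compute $J$ and $\Gamma$ from the original $K$ and $N$. If $\Theta$ is empty or $\tau_i=0$, return any set.

*Figure 2: The fixed budget algorithm.*

**Theorem 4.** *Let $\widetilde H=\sum_{i\in\mathcal K}\lceil\min\{H_i,L\}\rceil$. The algorithm in Figure 2 returns $U^*$ with probability at least $1-\delta$ whenever*
$$n\ge C_2\,(\widetilde H+K)\big(\log^5N+\log K\,\log(n/\delta)\big).$$

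The proof is in App. E. The algorithm needs no knowledge of $H_i$ or $L$. Every arm complexity of Gabillon et al. is capped at a level that is linear in the distance.

## 5 Comparison of Learning Complexities

We always have $\rho^*\le2\widetilde H\le2(H+K)$. For the first inequality, the real allocations $\tau_i=H_i$ and $\tau_i=L$ both have margin at least one, the former by the argument of App. A. Their minimum therefore has squared margin at least $1/2$.

The complexity of Katz-Samuels et al. [2020] is
$$\gamma^*=\inf_{w}\Big(\mathbb E\max_{U\ne U^*}\frac{\sum_i(U^*_i-U_i)\,\eta_i/\sqrt{w_i}}{\Delta_{U^*,U}}\Big)^2,$$
where $w$ ranges over probability vectors and $\eta$ is a standard Gaussian vector. It can be smaller than $\widetilde H$, but the better guarantee is always available. One runs both algorithms and compares their two answers on fresh samples, which takes $O(\rho^*\log(1/\delta)+K)$ further pulls.

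**Example 1: A chain with a bypass.** Join the source to the sink by $k$ consecutive stages, each made of two parallel arcs. Add one direct arc, the *bypass*, so that $K=2k+1$. Give the bypass mean $\Delta\in(0,1]$ and all other arcs mean zero.

Every competitor has gap $\Delta$ and distance $k+1$. Hence $L=(k+1)/\Delta^2$ and $H_i=(k+1)^2/\Delta^2$. One competitor alone forces $\rho^*\ge(k+1)^2/\Delta^2$. A stage that receives total weight $p$ under $w$ contributes at least $\sqrt{2/(\pi p)}/\Delta$ to the expectation in $\gamma^*$, so $\gamma^*\ge2k^3/(\pi\Delta^2)$. In summary:

| Complexity | Order on Example 1 |
|---|---|
| $H$ [Gabillon et al., 2016] | $K^3/\Delta^2$ |
| $\rho^*\log\lvert\mathcal C\rvert$ [Chen et al., 2017] | $K^3/\Delta^2$ |
| $\gamma^*$ [Katz-Samuels et al., 2020] | $K^3/\Delta^2$ |
| $\widetilde H$, and $KL$ for uniform sampling | $K^2/\Delta^2$ |
| Pairwise lower bound $\rho^*$ | $K^2/\Delta^2$ |

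No sharper deviation inequality for the empirical best set can close this gap. With $t$ Gaussian pulls per arm, the best empirical value along the chain has mean $k/\sqrt{\pi t}$ and variance at most $k/t$. If $t\le k^2/(4\pi\Delta^2)$, Chebyshev's inequality shows that it beats the bypass with probability $1-O(1/k)$.

**Example 2: Identifying versus certifying.** On the same graph, a learner that samples uniformly and must decide when to stop does pay the squared distance.

**Theorem 5.** *Consider the graph of Example 1 with $k$ large enough, and let $\Delta>0$. Suppose that an algorithm pulls every arm once per round, may stop after any round, and returns a wrong set with probability at most $1/4$ on every Gaussian instance. Then there is an instance with $L\le(k+1)/\Delta^2$ on which, with probability at least $2/5$, it runs for at least $k^2/(C_3\Delta^2\log^2k)$ rounds.*

The proof is in App. F. By Theorem 3, $\widetilde O(k/\Delta^2)$ rounds identify the best path on every such instance with $\Delta\le1$. Balagopalan et al. [2026] showed that fixed budget is never harder than fixed confidence, up to logarithms. Under uniform sampling, it can be easier by a factor $\widetilde\Omega(K)$.

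**Example 3: Crowded spaces.** Take $\tau_i=1$. For best arm identification, $\sqrt2\,e_i$ lies in the core of $\{i\}$, so $\kappa\ge\frac12\log K$. Theorem 2 therefore needs at least one logarithm.

Next let $\mathcal C$ be a code with $e^{\Omega(K)}$ words and minimum distance at least $K/4$, in the spirit of Chen et al. [2017]. The vector $2(2U-\mathbf 1)/\sqrt K$ lies in $M_U$ and has norm $2$, so $\kappa=\Omega(K)$. Thus Theorem 2 does not extend to all decision spaces.

## 6 Computational Complexity

Each test in Figure 1 is a linear program with $K$ variables and at most $2|\mathcal C|$ constraints. The tests in Figure 2 reduce to similar programs. As for Gabillon et al. [2016], the running time is polynomial in $|\mathcal C|$, which may be exponential in $K$.

**Paths in polynomial time.** For source–sink paths in an acyclic graph, it is enough to run repeated squaring with fresh samples at each level. Assume that every vertex lies on a source–sink path. Draw $J'=\lceil\log_2N\rceil+1$ batches with allocation $\tau$, numbered from zero.

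At level $0$, store the empty path for each pair $(u,u)$. For each pair $(u,v)$ joined by an arc, store the arc that is best in batch $0$. At level $j\ge1$, consider for each pair $(u,v)$ all concatenations of the level $j-1$ paths stored for $(u,w)$ and $(w,v)$, as $w$ varies. Store the one that is best in batch $j$. Return the last path stored for the source and the sink.

**Theorem 6.** *Given the batch means, this rule takes $O(N^3\log N)$ operations, and*
$$\mathbb P\big[\widehat U\ne U^*\big]\le J'N^3\max_{U\ne U^*}\mathbb P\big[\widehat\Delta_{U^*,U}\le0\big]\le J'N^3\exp\big(-m_\tau(\mu)^2/2\big).$$

The proof is in App. G. The first inequality uses only that the batches are independent and identically distributed. It therefore also holds for correlated or heavy-tailed rewards.

## 7 Discussion

For a given allocation on a network, the linear and asymmetric complexity suggested by Gabillon et al. [2016] suffices up to logarithms. Attaining it requires a recommendation rule other than the empirical best set. In general, the price of having many competitors is the crowding, which can be far smaller than the Gaussian width suggests.

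We do not show that an adaptive learner can always find the best allocation. Theorem 4 attains $\widetilde H$, which can exceed both $\sum_iL_i$ and $\rho^*$. We also do not know a polynomial-time rule with the guarantee of Theorem 3 for matchings. Finally, it remains open whether non-bipartite matchings and matroid intersections have polylogarithmic crowding.

## A Proof of Lemma 1

Let $U\ne U^*$. By Definition 3, each of $U\setminus\mathsf C_U$ and $\mathsf C_U\setminus U$ contributes at most $\Delta^2_{\mathsf C_U,U}/(2s^2)$ to $\sigma^2_{U,\mathsf C_U}$. Hence $s\,\sigma_{U,\mathsf C_U}\le\Delta_{\mathsf C_U,U}$.

Set $U_0=U$ and $U_{j+1}=\mathsf C_{U_j}$. The values strictly increase, so the sequence ends at $U^*$. Since $\sigma_{U,V}$ is a norm of $U-V$,
$$s\,\sigma_{U^*,U}\le\sum_js\,\sigma_{U_{j+1},U_j}\le\sum_j\Delta_{U_{j+1},U_j}=\Delta_{U^*,U}.\qquad\square$$

## B Proof of Theorem 1

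Multiply coordinate $i$ of every mean vector by $\sqrt{\tau_i}$, and rescale the cores accordingly. The sufficient statistic is then $Y\sim\mathcal N(\mu,I)$, and $\|\cdot\|_\tau$ becomes the Euclidean norm.

### B.1 The Upper Bound

**Step 1: The Bayes error at a known margin.** Fix $s>0$ and a finitely supported prior on $\bigcup_UsM_U$. We show that the Bayes error is at most
$$8K^{2\kappa}e^{-s^2/8}.\tag{3}$$

As in stochastic localization [Eldan, 2013], we observe $Y_t=t\mu+B_t$ for $t\in[0,1]$, where $B$ is a standard Brownian motion. The posterior weight of $\theta$ is proportional to its prior weight times $\exp(\langle\theta,Y_t\rangle-t\|\theta\|^2/2)$. At time one, this is the posterior given $Y$.

For each $U$ of positive prior probability, let $p_U(t)$ be the posterior probability of $U^*=U$, and let $\nu_U(t)$ be the posterior mean of $\mu$ given this event. By convexity, $\nu_U\in sM_U$. Let $\bar\nu=\sum_Up_U\nu_U$. The innovation $d\widetilde B=dY_t-\bar\nu\,dt$ is a Brownian motion, and Itô's formula gives
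$$dp_U=p_U\langle\nu_U-\bar\nu,d\widetilde B\rangle .$$
Let $\psi(t)=\mathbb E\sum_U\sqrt{p_U(t)}$, so that $1\le\psi\le2^{K/2}$. All coefficients are bounded, so a second application of Itô's formula gives
$$-\psi'(t)=\frac18\,\mathbb E\sum_U\sqrt{p_U}\,\|\nu_U-\bar\nu\|^2 .$$

For $R\le1$, at most one set has $\|\nu_U-\bar\nu\|<sR$, by (2). Together with Definition 4, this shows that for every $R>0$ at most $e^{\kappa R^2}$ sets do. By Cauchy–Schwarz, those sets contribute at most $e^{\kappa R^2/2}$ to $\sum_U\sqrt{p_U}$. We obtain
$$-\psi'\ge\frac{s^2R^2}8\big(\psi-e^{\kappa R^2/2}\big)\quad\text{for all }R>0,\qquad\text{and}\qquad-\psi'\ge\frac{s^2}8(\psi-1).$$

While $\psi\ge4$, take $R^2=(\log\psi)/\kappa$ in the first inequality. Since $\psi-\sqrt\psi\ge\psi/2$, this gives $(\log\log\psi)'\le-s^2/(16\kappa)$. Hence $\psi\le4$ by time $t_0=16\kappa\log K/s^2$.

If $t_0>1$, then (3) exceeds one and there is nothing to prove. Otherwise the second inequality gives
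$$\psi(1)-1\le3e^{-s^2(1-t_0)/8}=3K^{2\kappa}e^{-s^2/8}.$$
Every set other than the posterior mode has $p_U\le1/2$, and so $\sqrt{p_U}-p_U\ge(\sqrt2-1)p_U$. The Bayes error is therefore at most $(\psi(1)-1)/(\sqrt2-1)$, which proves (3).

**Step 2: One rule for each $s$.** Randomized rules form a convex, weak\*-compact subset of $L^\infty(\mathbb R^K)^{\mathcal C}$. The error under a finitely supported prior is affine and continuous in the rule, and affine in the prior. By the minimax theorem [Sion, 1958], one rule has error at most (3) for all $\mu$ with margin at least $s$.

**Step 3: Unknown margin.** Let $m=m_\tau(\mu)$. The claim is trivial if $m^2<2$. Add and subtract an independent $\mathcal N(0,I)$ vector from $Y$. This gives two independent observations, each corresponding to the allocation $\tau/2$. Each has squared margin $m^2/2$ and the same crowding.

Apply the rules for $s^2=1,\dots,2K$ to the first observation, and also compute its empirical best set. Among these at most $2K+1$ candidates, return the best according to the second observation.

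If $m^2<4K$, the rule for $s^2=\lfloor m^2/2\rfloor$ misses $U^*$ with probability at most $10K^{2\kappa}e^{-m^2/16}$. If $m^2\ge4K$, the empirical best set misses it with probability at most $2^Ke^{-m^2/4}\le e^{-m^2/16}$. When $U^*$ is a candidate, the final comparison fails with probability at most $2Ke^{-m^2/4}$. Adding these bounds proves (a).

### B.2 The Lower Bound

By Definition 4, there are $y$, $R\ge1$, and a family $\mathcal F$ with $\log|\mathcal F|\ge\kappa R^2/2$, such that each $U\in\mathcal F$ has a point $\nu_U\in M_U$ within distance $R$ of $y$. Let $s^2=\kappa/4$, draw $U$ uniformly from $\mathcal F$, and set $\mu=s\nu_U$. The margin is at least $s$.

Comparison with $\mathcal N(sy,I)$ bounds the mutual information between $U$ and $Y$ by $s^2R^2/2\le\frac14\log|\mathcal F|$. By Fano's inequality, the average error is at least $\frac34-\frac{2\log2}\kappa\ge\frac12$. $\square$

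## C Proof of Theorem 2

Throughout this appendix, $\Lambda=2500\log(2N)$. For a function $g$ on arcs and a set of arcs $P$, we write $g(P)=\sum_{e\in P}g_e$.

### C.1 Finding a Sparse Cut

Step 1 of the next proof is a region-growing argument in the style of Leighton and Rao [1999], with the exponential radii of Bartal [1996]. Closing a cheap path into a cycle inside a region of small diameter, as we do in Step 2, also appears in Bernstein et al. [2022].

For a vertex set $S$, let $\partial S$ be the set of arcs with exactly one endpoint in $S$. Given arc weights $a_e$, the weight $a(S)$ is the sum of $a_e$ over the arcs whose tail is in $S$.

**Lemma 2.** *Consider a connected digraph with at most $N$ arcs and a circulation $f$ that is positive on every arc. Let $\ell_e,a_e\ge0$ and $c_e\in\mathbb R$, and suppose that $c(Z)\ge\sqrt{\ell(Z)}$ for every directed cycle $Z$. Set*
$$W=\sum_ef_ec_e,\qquad Q=\sum_e\sqrt{f_e\ell_ea_e}.$$
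*If $Q>0$ and $W\le Q$, then at least one of the following holds:*

*(i) some arc has $f_e\le\Lambda a_e$;*

*(ii) some nonempty proper vertex set $S$ has $f(\partial S)\le\Lambda\min\{a(S),a(S^c)\}$.*

*Proof.* The circulation is a positive combination of directed cycles that cover all arcs. Hence the graph is strongly connected and has at most $N$ vertices. Since $Q>0$, some $\ell_e$ and some $a_e$ are positive. Thus $W>0$ and $A=\sum_ea_e>0$.

No cycle has negative cost. We may therefore add a potential difference to $c$ and assume that $c\ge0$. This changes neither the cycle costs nor $W$. Let $\operatorname{dist}$ be the directed shortest-path distance under $c$.

Suppose that (i) and (ii) both fail. The flow leaving any vertex set $S$ equals the flow entering it, so each is at least
$$\tfrac\Lambda2\min\{a(S),a(S^c)\}.\tag{4}$$

**Step 1.** We find a vertex $z$ such that
$$\sum_va(\{v\})\big(\operatorname{dist}(v,z)+\operatorname{dist}(z,v)\big)\le W/36.\tag{5}$$
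Let $\beta=\Lambda A/(32W)$ and $r=\log(2N)/\beta$. Let $S_0$ be the set of vertices $u$ whose out-ball $\{v:\operatorname{dist}(u,v)\le r\}$ has weight at most $A/2$. We claim that $a(S_0)<A/2$.

Suppose otherwise. Order $S_0$ and give its vertices independent exponential radii of rate $\beta$. Assign each vertex of the graph to the first $u\in S_0$, if any, whose random out-ball contains it. Call an arc $e=(v,w)$ *forward* if $v$ is assigned and $w$ is assigned later or never.

The arc is forward exactly when the first ball that contains either endpoint contains $v$ but not $w$. We have $\operatorname{dist}(u,w)\le\operatorname{dist}(u,v)+c_e$ for every $u$. By memorylessness, $e$ is forward with probability at most $\beta c_e$.

By Markov's inequality, the forward arcs carry flow less than $4\beta W=\Lambda A/8$ with probability at least $3/4$. All radii are at most $r$ with probability at least $1/2$. Fix an outcome with both properties. The clusters cover $S_0$, and each has weight at most $A/2$. So the union of some initial sequence of clusters has weight in $[A/4,3A/4]$. Every arc leaving this union is forward, while (4) says that these arcs carry at least $\Lambda A/8$. This contradiction proves the claim.

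The same argument applies to in-balls. Hence there is a vertex $z$ whose out-ball and in-ball of radius $r$ both have weight greater than $A/2$.

Let $S_t$ be the out-ball of radius $t$ around $z$. For $t\ge r$, (4) bounds $a(S_t^c)$ by $2/\Lambda$ times the flow leaving $S_t$. An arc $e$ leaves $S_t$ only for $t$ in an interval of length at most $c_e$. Therefore
$$\sum_va(\{v\})\operatorname{dist}(z,v)=\int_0^\infty a(S_t^c)\,dt\le rA+\frac{2W}\Lambda=\frac{32\log(2N)+2}\Lambda\,W\le\frac W{72}.$$
The same bound holds for distances to $z$, which proves (5).

**Step 2.** Let $w_e=a_e/f_e$. Since (i) fails, $w_e<1/\Lambda<1/18$. Let $\xi_e$ be the cost of a cheapest round trip between the tail of $e$ and $z$. We show that every directed cycle $Z$ satisfies
$$c(Z)+36\sum_{e\in Z}w_e\xi_e\ge3\sum_{e\in Z}\sqrt{\ell_ew_e}.\tag{6}$$

A closed walk splits into directed cycles, and the square root is subadditive. So a closed walk that contains a set of arcs $P$ costs at least $\sqrt{\ell(P)}$. If $w(P)\le1/9$, Cauchy–Schwarz gives
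$$\sqrt{\ell(P)}\ge3\sum_{e\in P}\sqrt{\ell_ew_e}.\tag{7}$$
This proves (6) when $w(Z)\le1/9$.

Otherwise, view $Z$ as a circle on which arc $e$ has length $w_e$. Place $\lceil18w(Z)\rceil$ equally spaced points on it, rotated uniformly at random, and mark the arcs that contain a point. Arc $e$ is marked with probability at most $36w_e$.

Cut $Z$ at the tails of the marked arcs. Each piece $P$ consists of one marked arc followed by unmarked arcs, so $w(P)\le1/18+1/18$. Close each piece into a closed walk by going from its end to $z$ and from $z$ to its start. These walks have total cost $c(Z)+\sum_{e\text{ marked}}\xi_e$. Applying (7) to each piece and taking expectations proves (6).

Finally, sum (6) over a cycle decomposition of $f$, with its coefficients. This gives $W+36\sum_ea_e\xi_e\ge3Q$. By (5), we get $2W\ge3Q$, which contradicts $W\le Q$ and $Q>0$. $\square$

### C.2 Revealing a Random Flow

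Fix $\mathcal F\subseteq\mathcal C$ and vectors $\nu_U\in M_U$ for $U\in\mathcal F$. Represent each $U\in\mathcal F$ by one flow $X$, and write $\nu_X$ for $\nu_U$ extended by zero on silent arcs. Let $\ell_e=1/\tau_e$ on arms and $\ell_e=0$ on silent arcs.

For a law $\pi$ on these flows, let $X,X'$ be independent draws, and set
$$x=\mathbb E_\pi X,\qquad v_e=x_e(1-x_e),\qquad W(\pi)=\mathbb E_\pi\langle\nu_X,X-x\rangle=\mathbb E_\pi\langle\nu_X,X-X'\rangle .$$
By the definition of the cores, $W(\pi)>0$ unless $\pi$ is a point mass.

We write $\operatorname{Ent}$ for Shannon entropy. With $q=\min\{x_e,1-x_e\}\le2v_e$, we have
$$\operatorname{Ent}(X_e)\le q+q\log(1/q)\le q\log N+1/N\le2v_e\log N+1/N.\tag{8}$$

The next lemma charges each cut to its smaller side, as in expander decompositions [Kannan et al., 2004]. In our case the capacities change after every cut, because the law is conditioned on what has been revealed.

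**Lemma 3.** *For each arc, let $a_e(\pi)\ge0$ be a concave function of $\pi$, and set $Q(\pi)=\sum_e\sqrt{v_e\ell_ea_e(\pi)}$. Call $\pi$ **reducible** if it is not a point mass and $W(\pi)\le Q(\pi)$. For $X\sim\pi_0$, there is a function $\mathcal T$ of $X$ such that no conditional law of $X$ given $\mathcal T$ is reducible, and*
$$\operatorname{Ent}(\mathcal T)\le1+C_4\log^3N\sum_ea_e(\pi_0).$$

*Proof.* We reveal coordinates of $X$ as long as the current conditional law $\pi$ is reducible. Call an arc *undetermined* if $v_e>0$.

**Step 1: Choosing the arcs to reveal.** Choose a flow $X^0$ in the support of $\pi$ with $\langle\nu_{X^0},X^0-x\rangle\le Q(\pi)$. This choice depends only on $\pi$. Form the residual graph on the undetermined arcs by reversing those that belong to $X^0$, and set
$$f_e=|x_e-X^0_e|,\qquad c_e=(2X_e^0-1)\,\nu_{X^0,e}.$$

Both $x$ and $X^0$ satisfy the flow constraints, so $f$ is a circulation in this graph. Moreover, $f_e\ge v_e>0$ and $\sum_ef_ec_e=\langle\nu_{X^0},X^0-x\rangle$. For a directed cycle $Z$ of the residual graph, $X^0\oplus Z$ is a flow. Since $\nu_{X^0}$ lies in a core,
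$$c(Z)=\langle\nu_{X^0},X^0-(X^0\oplus Z)\rangle\ge\sqrt{\ell(Z)}.$$

Now compute the quantities $W$ and $Q$ of Lemma 2 on each connected component, with weights $a_e(\pi)$. The values of $W$ are nonnegative and sum to at most $Q(\pi)$. The values of $Q$ sum to at least $Q(\pi)$, and $Q(\pi)\ge W(\pi)>0$. Hence some component has $Q>0$ and $W\le Q$. Apply Lemma 2 to it.

- In case (i), reveal $X_e$ and *charge* the arc $e$.
- In case (ii), let $S$ be a side with at most half of the component's vertices. Reveal $X_e$ for all $e\in\partial S$, and charge all arcs whose residual tail is in $S$.

In both cases,
$$\sum_{e\text{ revealed}}v_e\le\Lambda\sum_{e\text{ charged}}a_e(\pi).\tag{9}$$
Each step determines at least one more arc, so the process ends. Let $\mathcal T$ be its transcript.

**Step 2: Bounding the charges.** For an undetermined arc, let $\omega_e=1+\log_2n_e$, where $n_e\le N$ is the number of vertices in its component of undetermined arcs. For other arcs, let $\omega_e=0$. Consider the potential $\Psi=\sum_e\omega_ea_e(\pi)\ge0$.

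No $\omega_e$ ever increases. A charged arc either becomes determined or ends in a component contained in $S$, so its $\omega_e$ drops by at least one. By concavity, the expected value of $a_e$ after a step is at most its value before. Thus each step lowers $\Psi$, in conditional expectation, by at least $\sum_{e\text{ charged}}a_e(\pi)$. The expected total charge is therefore at most $(1+\log_2N)\sum_ea_e(\pi_0)$.

Each arc is revealed at most once. The chain rule for entropy, with (8) and (9), now gives
$$\operatorname{Ent}(\mathcal T)\le1+2\Lambda\log N\,(1+\log_2N)\sum_ea_e(\pi_0).\qquad\square$$

### C.3 Proof of Theorem 2

In both parts, we start from the uniform law $\pi_0$ on a nonempty family $\mathcal F$, so that $\operatorname{Ent}(X)=\log|\mathcal F|$.

**Part (a).** Suppose that $\|\nu_U-y\|_\tau\le R$ for all $U\in\mathcal F$, where $R\ge1$. Take $a_e(\pi)=\tau_e\operatorname{Var}_\pi(\nu_{X,e})$ on arms and $a_e=0$ on silent arcs. These functions are concave in $\pi$, and $\sum_ea_e(\pi_0)\le R^2$. For every $\pi$, Cauchy–Schwarz gives
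$$W(\pi)=\sum_{e\in\mathcal K}\operatorname{Cov}_\pi(\nu_{X,e},X_e)\le\sum_{e\in\mathcal K}\sqrt{v_e\operatorname{Var}_\pi(\nu_{X,e})}=Q(\pi).$$
So every law that is not a point mass is reducible, and the transcript of Lemma 3 determines $X$. Hence $\log|\mathcal F|\le1+C_4R^2\log^3N$, which proves (a).

**Part (b).** If $R<1$, then $|\mathcal F|\le1$ by (2). Assume that $R\ge1$, and let $D(\pi)=\sum_ev_e\ell_e$. Since $\mathbb E_\pi\sigma^2_{X,X'}=2D(\pi)$, the hypothesis gives, for every $\pi$,
$$W(\pi)=\tfrac12\,\mathbb E_\pi\langle\nu_X-\nu_{X'},X-X'\rangle\le R\sqrt{2D(\pi)}.$$

Suppose that the current law satisfies $D\le D_0$. Apply Lemma 3 with the concave functions $a_e(\pi)=4R^2v_e\ell_e/D_0$, whose initial sum is at most $4R^2$. Then $Q(\pi)=2RD(\pi)/\sqrt{D_0}$, so every law with $D(\pi)\ge D_0/2$ is reducible. At an entropy cost of at most $1+4C_4R^2\log^3N$, we therefore reach conditional laws that all satisfy $D\le D_0/2$.

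Start from $D_0=K/(4\tau_{\min})$ and repeat this $\lceil\log_2(K\tau_{\max}/\tau_{\min})\rceil$ times. Every resulting law has $D\le1/(4\tau_{\max})$, and hence $\sum_{e\in\mathcal K}v_e\le1/4$. The arms determine the representative flow, so by (8) the remaining entropy is at most $1+\frac12\log N$. Adding these entropies proves (b). $\square$

## D Given Allocation Results: Proof of Theorem 3

By assumption, $\mu\in sM_{U^*}$. Suppose that $U^*\in\mathcal F_j$. Batch $j$ is independent of $\mathcal F_j$. So the choice $\nu=\mu$ passes all the tests for $U^*$, except with probability at most $|\mathcal F_j|e^{-\beta_j^2/2}=\delta/J$. Thus $U^*$ survives all phases with probability at least $1-\delta$. We work on this event.

Let $U,V\in\mathcal F_{j+1}$ have witnesses $\nu_U\in sM_U$ and $\nu_V\in sM_V$. Add the test of $U$ against $V$ to the test of $V$ against $U$. The empirical gaps cancel, leaving
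$$\langle\nu_U-\nu_V,U-V\rangle\le2\beta_j\sigma_{U,V}.\tag{10}$$
Apply Theorem 2(b) to the vectors $\nu_U/s$ with $R=\beta_j/s$. Writing $h_j=\log|\mathcal F_j|$ and using $s^2\ge4\Gamma$, we get
$$h_{j+1}\le\Gamma\beta_j^2/s^2\le(h_j+\lambda)/2.$$

Since $h_1\le K$ and $\lambda\ge1$, it follows that $h_J\le\lambda+2^{1-J}K\le2\lambda$. Hence $\beta_J^2\le6\lambda<s^2$. For distinct $U,V\in\mathcal F_{J+1}$, inequality (10) would now contradict (2). So $\mathcal F_{J+1}=\{U^*\}$. $\square$

## E Fixed Budget Results: Proof of Theorem 4

By a union bound over arms and rounds, $\mu\in\Theta$ throughout the first stage with probability at least $1-\delta/2$. On this event, every fixed membership agrees with $U^*$.

**Step 1.** Suppose that arm $i$ is still active after round $t$. Then some $\nu\in\Theta$ has a maximizer $U$ with $i\in U\oplus U^*$. Obtain $\nu'$ from $\nu$ by replacing the coordinates of the arms fixed before round $t$ with those of $\mu$. Since $\Theta$ is a box, $\nu'\in\Theta$. Also $\|\nu'-\mu\|_\infty\le2r_t$.

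Let $U'$ maximize $\nu'$. The boxes are nested, so $U$ and $U'$ agree on the previously fixed arms. Hence $\langle\nu',U-U'\rangle=\langle\nu,U-U'\rangle\ge0$, and $U$ also maximizes $\nu'$. In particular,
$$\Delta_{\mathsf C_U,U}\le\langle\mu-\nu',\mathsf C_U-U\rangle\le2r_t\,\overline d_{U,\mathsf C_U}.$$
By (1), $H_i\ge1/(4r_t^2)$. Therefore the first stage pulls arm $i$ at most $T_i=1+8H_i\log(4Kn/\delta)$ times.

**Step 2.** Let $s$ be the parameter of Figure 1 for a uniform allocation and confidence $\delta/2$, and let $T=J\lceil s^2L\rceil$. For $C_2$ large enough, the assumed budget satisfies
$$n\ge2\sum_i\min\{T_i,T\}.$$
So the first $T$ rounds fit within $n/2$ pulls. Either all arms are fixed, and the answer is correct, or every remaining arm has been pulled at least $T$ times.

In the second case, $|\mathcal A|T\le n/2$, so the second stage uses $\tau_i\ge s^2L$. Its decision space contains $U^*$ and a subset of the original competitors, so its margin is at least $s$. By Theorem 3, it fails with probability at most $\delta/2$. $\square$

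## F Fixed Confidence Results: Proof of Theorem 5

We use two priors with matching moments, following the method of Lepski et al. [1999] and Cai and Low [2011].

**Step 1: The priors.** Let $q$ be the least even integer with $2^q\ge100k$. Let $\varepsilon_1,\dots,\varepsilon_q$ be uniform random signs, with sum $S$ and product $\chi$. Let $P_\pm$ be the law of $S$ given $\chi=\pm1$. With $S^+=\max\{S,0\}$,
$$\mathbb E_{P_+}S^+-\mathbb E_{P_-}S^+=2\,\mathbb E[\chi S^+]=\mathbb E[\chi|S|].$$
Let $S'=\varepsilon_3+\dots+\varepsilon_q$. Averaging $\varepsilon_1\varepsilon_2|S|$ over the first two signs gives
$$\tfrac14\big(|S'+2|+|S'-2|-2|S'|\big)=\mathbf 1\{S'=0\}.$$
On $\{S'=0\}$, the product of the other signs is constant. So the two means differ in absolute value by $g=\mathbb P[S'=0]\ge1/\sqrt{2q}$.

Set $\alpha=4\Delta/(kg)$. In stage $j$, give one arc mean zero and the other mean $\alpha S_j$. The $S_j$ are independent, with law $P_+$ under one prior and $P_-$ under the other. The best value along the chain is $\alpha\sum_jS_j^+$. Its expectations under the two priors differ by $4\Delta$, and we give the bypass the mean halfway between them.

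The variance of the chain value is at most $2\alpha^2kq\le64q^2\Delta^2/k$. For large $k$, this value is therefore within $\Delta$ of its expectation with probability at least $0.99$. On this event, the bypass is suboptimal under the *high* prior. Under the *low* prior it is optimal with all gaps at least $\Delta$, so that $L\le(k+1)/\Delta^2$.

**Step 2: Indistinguishability.** Let $T=\lfloor1/(4q\alpha^2)\rfloor$ and $u=\alpha\sqrt T$. After $T$ rounds, the sufficient statistic for stage $j$ has law $\mathcal N(uS_j,1)$. Let $\varphi$ be the standard normal density. The two mixtures for one stage have total variation distance
$$\big\|\mathbb E[\chi\,\varphi(\cdot-uS)]\big\|_1\le u^q\|\varphi^{(q)}\|_1\le u^q\sqrt{q!}\le2^{-q}.$$
The first inequality applies $\frac12\|h(\cdot-u)-h(\cdot+u)\|_1\le u\|h'\|_1$ once for each sign. The second is Cauchy–Schwarz for the Hermite polynomial of degree $q$. So the two laws of all the data differ by at most $k2^{-q}\le0.01$.

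**Step 3: Conclusion.** Let $E$ be the event that the algorithm stops within $T$ rounds and returns the bypass. Whenever the bypass is strictly suboptimal, $\mathbb P[E]\le1/4$. By continuity in $\mu$, this also holds when the chain has ties.

Hence $E$ has probability at most $0.26$ under the high prior and at most $0.27$ under the low prior. So there is an instance on which the bypass is optimal, all gaps are at least $\Delta$, and $\mathbb P[E]\le0.28$. On it, the algorithm stops within $T$ rounds with probability at most $0.28+0.25<3/5$. Finally,
$$T+1>\frac1{4q\alpha^2}\ge\frac{k^2}{128q^2\Delta^2},$$
and $q=O(\log k)$. $\square$

## G Proof of Theorem 6

The graph has at most $N+1$ vertices. Each level evaluates $O(N^2)$ stored paths on its batch and compares $O(N)$ concatenations for each pair. This takes $O(N^3)$ operations per level.

Fix an optimal path $P$. Call level $j$ *good* if, for every subpath of $P$ with at most $2^j$ arcs, the path stored for its endpoints uses the same arms as that subpath.

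Suppose that the earlier levels are good, and take such a subpath $P'$. Some candidate at level $j$ has the same arms as $P'$. This is immediate for $j=0$, and follows for $j\ge1$ by splitting $P'$ in the middle.

Let $P''$ be a candidate with different arms. Since the graph is acyclic, replacing $P'$ by $P''$ in $P$ gives a source–sink path, whose decision set is some $U\ne U^*$. The candidate $P''$ can be selected only if $\widehat\Delta_{U^*,U}\le0$ in batch $j$. The candidates do not depend on that batch.

There are at most $N^2$ nonempty subpaths, and each has at most $N$ wrong candidates. A union bound over these and the $J'$ levels bounds the probability that some level is not good. If the last level is good, the output is $U^*$. This proves the first inequality, and the sub-Gaussian tail bound gives the second. $\square$
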